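\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem*{propA}{Proposition A}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\begin{document}

\title{\bf Rapid Mixing of a Distributed\\ Algorithm for Mutual Exclusion\\
(Transient Analysis of Path Reversal\\ under Uniform Requests)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mutual exclusion algorithm of Naimi and Trehel maintains a rooted tree on
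$n$ sites by {\em path reversal}. Its classical average message complexity,
$H_{n-1}$, is a steady-state value, and the existing analyses do not say how
long the steady state takes to set in. The present paper answers this question
in their model, where requests are independent, uniform over the sites and
served one at a time. The relaxation time of the tree is $\Theta(n)$ requests.
From {\em every} initial tree, the shape of the tree is close to equilibrium in
total variation after $O(n\ln^{9}n)$ requests, and the whole labelled tree is
after $O(n\ln^{12}n)$ requests. From the usual initial star, at least
$(1-o(1))\,n\ln n$ requests are needed, so both mixing times are determined up
to powers of $\ln n$. In particular, the first $m$ requests use
$mH_{n-1}+O(n\ln^{10}n)$ messages on average, whatever $m$ and the initial
tree. The proof combines a Poincar\'e inequality for random recursive trees,
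whose constant does not depend on $n$, with a branching process which shows
that random requests destroy long paths and large degrees.
\end{abstract}

\section{Introduction}

In the {\em mutual exclusion problem}, $n$ sites which communicate by messages
must take turns in a critical section. The early solutions spend $\Theta(n)$
\cite{ri} or $\Theta(\sqrt n)$ \cite{ma} messages per entry. The token-based
algorithm $\A$ of Naimi and Trehel (see \cite{nta}) keeps a pointer {\em Last}
at each site, and these pointers form a rooted tree. A request follows them to
the root, and every site it meets redirects its pointer to the requester. This
transformation is {\em path reversal}. The same rule locates pages in the Ivy
shared memory system \cite{lh}.

Ginat, Sleator and Tarjan \cite{gi} proved that the amortized cost of path
reversal is at most $\lg n$, which is tight.\footnote{We write $\lg$ for
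$\log_2$ and $H_n=\sum_{i\le n}1/i$. The letters $C$ and $c$ denote positive
absolute constants, which may change from line to line.} In the average-case
model the requests are independent, uniform over the sites and served one at a
time; {\em this model is assumed throughout the paper}. Naimi, Trehel and
Arnold \cite{nta} encoded the trees by Dyck words and found that a request then
uses $H_{n-1}$ messages on average. Lavault \cite{lv} approached the same value
through permutations and generating functions, and went on to the variance, the
Gaussian limit and arbitrary networks. Giorgetti \cite{gio} obtained the
stationary law for unequal request probabilities.

The value $H_{n-1}$ belongs to the stationary law of a Markov chain on trees.
An execution, however, starts from a given tree, usually a star, in which the
first request uses at most two messages. The chain has exponentially many
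states and is not reversible. The average-case analysis thus describes
executions of reasonable length only if the chain converges fast. The amortized
bound gives no information on this point, and to our knowledge no polynomial
bound on the time of convergence was known. Mixing times have been studied for
other chains on trees \cite{ft,fu,sp}, which make one local change at each
step, whereas a request rebuilds a whole path.

We prove that a polylogarithmic number of requests per site always suffices.
More precisely, the relaxation time is $\Theta(n)$ (Theorem~\ref{th:rel}), and
for large $n$ the total variation mixing time from the worst initial tree
satisfies
$$n\ln n-2n\ln\ln n\;\le\;t_{\rm mix}\;\le\;Cn\ln^{12}n$$
(Theorem~\ref{th:mix} and Proposition~\ref{pr:low}). For the unlabelled tree,
which determines the law of the number of messages, the exponent is $9$
(Theorem~\ref{th:shape}). The exact power of $\ln n$ remains open.

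The plan is the following. Section 2 factors path reversal into involutions,
and bounds the variance and the entropy lost at each request from below by a
local quadratic form. Section 3 proves a Poincar\'e inequality for this form.
Its entropy analogue fails near trees such as the star. Section 4 therefore
shows that the height and the degrees soon become polylogarithmic. Section 5
derives the mixing times, and Section 6 the message complexity at finite times.
The Appendix contains a card shuffling estimate which is used to mix the
labels.

\section{Ranked trees and one-one correspondences}

\subsection{Path reversal}

Let $V$ be a set of $n\ge2$ sites. A {\em tree} $T$ is a rooted tree on $V$
with unordered children, and its {\em shape} is its isomorphism class. We write
$T_v$ for the subtree made of $v$ and its descendants, as well as for its set
of sites, and $s(v)=|T_v|$. The {\em branches} of $v$ are the subtrees of its
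children, and its {\em degree} is their number. The root has depth $0$. The
largest degree in $T$ is $\deg T$, and the largest depth is the {\em height}.

Let $x=v_0,v_1,\dots,v_k$ be the path from $x$ to the root. The reversed tree
$\varphi_xT$ is obtained by making $x$ the root and the parent of
$v_1,\dots,v_k$. The request uses $k+1$ messages, including the token, if
$k\ge1$, and none if $k=0$. Two properties will be used often.
\begin{itemize}
\item A request from outside $T_v$ changes neither $T_v$ nor the parent of $v$.
\item The branches of $x$ in $\varphi_xT$ are its former branches and the sets
$T_{v_i}\setminus T_{v_{i-1}}$, $1\le i\le k$.
\end{itemize}
The chain under study is $X_t=\varphi_{x_t}X_{t-1}$, where $x_1,x_2,\dots$ are
independent and uniform in $V$. It commutes with relabelling, so the shapes
also form a Markov chain.

If $x$ has a parent $p$, let $e_xT$ be the tree in which $x$ takes the parent
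of $p$ (or becomes the root) and $p$ becomes a child of $x$, all other pointers
being unchanged. Then $e_pe_xT=T$, and $\varphi_x$ consists in applying $e_x$
until $x$ is the root. In particular $\varphi_xe_xT=\varphi_xT$.

\subsection{Definitions and notations}

\begin{description}
\item{\sl (i)} A {\em ranked tree} is a tree with a numbering of its sites by
ranks $1,\dots,n$ in which parents precede their children. There are
$n!\,(n-1)!$ of them. A uniform one is built by taking the sites in random
order and attaching each to a uniform earlier site. By the hook formula, $T$
has $n!/\prod_vs(v)$ rankings. Hence the underlying tree, the {\em random
recursive tree}, has the law
\begin{equation}\label{eq:pi}
\pi(T)=\pi_V(T)=\frac1{(n-1)!}\prod_{v\in V}\frac1{s(v)} .
\end{equation}
Given $T$, the ranking begins with a given admissible sequence $y_1,\dots,y_m$
with probability
\begin{equation}\label{eq:hook}
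\prod_{i=1}^m\frac{s(y_i)}{n-i+1}.
\end{equation}
Similarly, a child $x$ of $p$ is the first-ranked proper descendant of $p$ with
probability $w_T(x)=s(x)/(s(p)-1)$.

\item{\sl (ii)} The following facts on random recursive trees are classical
(see, e.g., \cite{dr}). The depth of the site of rank $k$ has generating
function $\prod_{i=1}^{k-1}(z+i-1)/i$, which equals $k$ at $z=2$. The mean
number of subtrees of size $k<n$ is $n/(k(k+1))$. The root has $m_i$ branches
of size $i$, for all $i$, with probability $1/\prod_ii^{m_i}m_i!$. The largest
degree is $O(\ln n)$ with probability tending to $1$.

\item{\sl (iii)} The {\em split} of a tree is its root together with the
partition of the other sites into branches. Let $\G_j$ be the $\sigma$-field
generated by the splits of the subtrees $T_v$ with $v$ of depth less than $j$.
The {\em context} $\kappa$ of a site $v$ consists of the set $U=T_v$ and of the
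tree obtained by contracting $U$ to a leaf; its depth is the depth of $v$. Let
$\pi(\kappa)$ be the probability that $\kappa$ occurs. By \eqref{eq:pi}, given
$\kappa$ the subtree on $U$ has law $\pi_U$. A function $g$ of $T$ thus induces
a function $g_\kappa$ of a tree on $U$, whose moments are taken under $\pi_U$.

\item{\sl (iv)} Norms and scalar products are those of $L^2$. For $f\ge0$ let
$\Ent f=\E(f\ln f)-\E f\,\ln\E f$. On any probability space,
\begin{equation}\label{eq:entvar}
\Ent f\ge\Var\sqrt f ,
\end{equation}
since for $\E f=1$ Jensen's inequality gives
$\Ent f\ge-2\ln\E\sqrt f\ge1-(\E\sqrt f)^2$. The {\em distance} between two
laws is the total variation distance. Finally, for $T$ of law $\pi$, put
$$\Dir(g)=\E\sum_{x\ne{\rm root}}w_T(x)\,\bigl(g(T)-g(e_xT)\bigr)^2 .$$
\end{description}

\subsection{Path reversal as a product of involutions}

For $1\le i<n$, define a map $\tau_i$ on ranked trees as follows. Let $p$ and
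$x$ be the sites of ranks $i$ and $i+1$. Exchange their ranks and, if $x$ is a
child of $p$, apply $e_x$. The result is a ranked tree, and $\tau_i$ is an
involution. These maps resemble those which factor promotion on linear
extensions (see \cite{aks}). They give a short derivation of the stationary
law, which is known from \cite{nta,gio}.

\begin{lemma}\label{le:inv}
The law $\pi$ is stationary. The maps $\tau_1,\dots,\tau_{n-1}$ generate a
group which is transitive on the ranked trees.
\end{lemma}
\begin{proof}
The bijection $\tau_1\tau_2\cdots\tau_{k-1}$ performs $\varphi_x$ on the
underlying tree, where $x$ is the site of rank $k$. It preserves the uniform
law on ranked trees. If $k$ is uniform, then $x$ is uniform and independent of
the tree. This proves stationarity.

Transitivity is clear for $n=2$. Let $n\ge3$, and say that a ranked tree has
type $(z,u)$ if $z$ has rank $n$ and parent $u$. By induction,
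$\tau_1,\dots,\tau_{n-2}$ connect all the ranked trees of a given type. Choose
one of type $(z,u)$ in which $u$ has rank $n-1$: then $\tau_{n-1}$ leads to
type $(u,z)$. Choose one in which another child $z'$ of $u$ has rank $n-1$:
then $\tau_{n-1}$ leads to type $(z',u)$. These two moves connect all the
types.
\end{proof}

\begin{lemma}\label{le:step}
Let $f_t$ be the density of the law of $X_t$ with respect to $\pi$. Then
$$\Var f_t-\Var f_{t+1}\ge\frac{\Dir(f_t)}{4n},\qquad
\Ent f_t-\Ent f_{t+1}\ge\frac{\Dir(\sqrt{f_t})}{4n}.$$
\end{lemma}
\begin{proof}
Let $T$ have law $\pi$, and let $E_x$ denote conditional expectation given
$\varphi_xT$. For a uniform $x$ and $T'=\varphi_xT$, stationarity gives
$f_{t+1}(T')=\E(f_t(T)\mid T')$. As $x$ is the root of $T'$, this equals
$E_xf_t(T)$. Hence the variance lost is $\frac1n\sum_x\|f_t-E_xf_t\|^2$. The
entropy lost is $\frac1n\sum_x\E\Ent(f_t\mid\varphi_xT)$, which by
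\eqref{eq:entvar} is at least $\frac1n\sum_x\|\sqrt{f_t}-E_x\sqrt{f_t}\|^2$. It
remains to show that $\Dir(g)\le4\sum_x\|g_x\|^2$, where $g_x=g-E_xg$.

Let $p$ be the parent of $x$ and $\tilde T=e_xT$. Since $E_xg$ takes the same
value at $T$ and $\tilde T$,
$$\bigl(g(T)-g(\tilde T)\bigr)^2\le2g_x(T)^2+2g_x(\tilde T)^2 .$$
For the first term, use $w_T(x)\le1$. In $\tilde T$ the subtrees of $x$ and $p$
have sizes $s(p)$ and $s(p)-s(x)$, so \eqref{eq:pi} gives
$\pi(T)w_T(x)=\pi(\tilde T)w_{\tilde T}(p)$. For fixed $\tilde T$ and $x$, the
tree $T$ is determined by the child $p$ of $x$, and the weights
$w_{\tilde T}(p)$ of these children add up to at most $1$. Thus each term
contributes at most $2\sum_x\|g_x\|^2$.
\end{proof}

\begin{lemma}\label{le:tens}
Let $\Phi$ be either $\Var$ or $\Ent$ (with $g\ge0$ in the second case). For
every $\ell$,
$$\Phi\bigl(\E(g\mid\G_\ell)\bigr)\le
\sum_{\kappa\text{ of depth }<\ell}\pi(\kappa)\,
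\Phi\bigl(\E(g_\kappa\mid\G_1)\bigr).$$
For $\ell=n$ the left side is $\Phi(g)$.
\end{lemma}
\begin{proof}
The left side is $\sum_{j<\ell}\E\,\Phi(\E(g\mid\G_{j+1})\mid\G_j)$. Given
$\G_j$, the subtrees rooted at depth $j$ are independent, and $\G_{j+1}$
reveals their splits. Both $\Var$ and $\Ent$ are subadditive over independent
coordinates \cite{blm}. So the $j$-th term is at most a sum over these
subtrees, in which one split varies and the others are fixed. Both functionals
are also convex. The bound therefore only increases if we fix the other
subtrees entirely, which amounts to fixing a context of depth $j$.
\end{proof}

\section{Relaxation time of algorithm $\A$}

\subsection{Resampling the top of the tree}

Consider a uniform ranked tree. Let $R_j$ be the set of its first $j$ sites and
$\Theta_j$ the ranked tree they form. Let $\F_j$ be generated by the ranks and
the parents of all the other sites. These $\sigma$-fields decrease with $j$,
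and given $\F_j$ the ranked tree $\Theta_j$ is uniform on $R_j$. Deleting the
edges of $\Theta_j$ leaves $j$ {\em components}, rooted at the sites of $R_j$.
Let $\Pi_j$ consist of $R_j$ and the partition of $V$ into the sets of sites of
the components, called {\em blocks}. We need three facts.
\begin{enumerate}
\item[(a)] Given $\F_j$, we obtain $\Pi_{j-1}$ from $\Pi_j$ by choosing a
uniform ordered pair of blocks and merging the first into the second.
\item[(b)] Given $R_j$ and the order of the other sites, the blocks are filled
by a P\'olya urn. A partition has probability proportional to
$\prod_B(|B|-1)!$, whatever the order. Hence, given $\Pi_j$, the site of rank
$j+1$ is uniform outside $R_j$.
\item[(c)] Given $\Pi_j$, the components (as unranked trees) and $\Theta_j$ are
independent. Indeed, given all of them, the number of ways to complete the
ranking is $(n-j)!/\prod_{v\notin R_j}s(v)$.
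\end{enumerate}

The reduction to three blocks in the next proof is Caputo's method \cite{ca}.

\begin{lemma}\label{le:corr}
For $3\le j\le n$, the squared correlation between a function of $\Pi_j$ and a
function of $\Pi_{j-1}$ is at most $1-2/(3j)$.
\end{lemma}
\begin{proof}
Let $\chi$ be a function of $\Pi_j$ with mean zero. We must bound
$\|\E(\chi\mid\Pi_{j-1})\|^2$. By (a) and (b), this conditional expectation
sends functions of $R_j$ to functions of $R_{j-1}$, and its adjoint does the
converse. We may therefore treat separately the functions of $R_j$ and those
orthogonal to them.

In the first case the best constant is the second eigenvalue of the walk on
$j$-subsets which deletes a uniform element and then adds a uniform missing
one. This is a Bernoulli--Laplace walk, and the eigenvalue is
$\frac{(j-1)(n-j)}{j(n-j+1)}\le1-1/j$ (see \cite{ds}).

In the second case fix $R_j$, so that $\chi$ still has mean zero. For a pair
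$b\subset R_j$, let $P_b$ be conditional expectation given the blocks whose
roots are not in $b$. By (a),
\begin{equation}\label{eq:L}
\|\E(\chi\mid\Pi_{j-1},R_j)\|^2\le\binom j2^{-1}\sum_b\|P_b\chi\|^2
=\|\chi\|^2-\binom j2^{-1}\langle\chi,L\chi\rangle,
\qquad L=\sum_b(I-P_b).
\end{equation}

Take a triple $\Delta\subseteq R_j$ and fix the other blocks. Let $A_1,A_2,A_3$
be the three remaining blocks without their roots. They are exchangeable, so
the operator $K\psi(A)=\E(\psi(A_2)\mid A_1=A)$ is self-adjoint. By (b), it
sends $\prod_{z\in S}\one\{z\in A\}$ to
$$\frac1{|S|+1}\prod_{z\in S}\bigl(1-\one\{z\in A\}\bigr).$$
Thus $K$ is triangular. Its eigenvalues on functions of mean zero are of the
form $\lambda=(-1)^k/(k+1)$ with $k\ge1$, and lie in $[-1/2,1/3]$. The
$3\times3$ matrix with diagonal entries $1$ and other entries $\lambda$ has
eigenvalues $1+2\lambda$ and $1-\lambda$, which are at most $5/3$. Hence
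$\|\sum_i\psi_i(A_i)\|^2\le\frac53\sum_i\|\psi_i\|^2$ for functions $\psi_i$ of
mean zero. By duality, $\sum_{b\subset\Delta}P_b\le5/3$ on functions of mean
zero. So $L_\Delta=\sum_{b\subset\Delta}(I-P_b)$ satisfies
$L_\Delta^2\ge\frac43L_\Delta$.

The projections $I-P_b$ of two disjoint pairs commute, so their product is
nonnegative. Each pair lies in $j-2$ triples. Consequently
$$L^2\ge\sum_\Delta L_\Delta^2-(j-3)L\ge\Bigl(\tfrac43(j-2)-(j-3)\Bigr)L
=\frac{j+1}3\,L .$$
The kernel of $L$ consists of the constants, since resampling a pair can move
any site between its two blocks. So
$\langle\chi,L\chi\rangle\ge\frac{j+1}3\|\chi\|^2$. Insert this in
\eqref{eq:L} and average over $R_j$.
\end{proof}

\begin{lemma}\label{le:forget}
Let $j\ge2$ and $m=j^3\le n$. If $u$ is a function of the split with mean zero,
then $\|\E(u\mid\F_m)\|^2\le4\|u\|^2/j$.
\end{lemma}
\begin{proof}
Write $u=u'+u''$ with $u'=\E(u\mid\Theta_j,\Pi_j)$. Then $\E(u'\mid\F_j)$ is a
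function of $\Pi_j$ with mean zero. By (a) and Lemma~\ref{le:corr},
$$\|\E(u'\mid\F_m)\|^2\le\|u\|^2\prod_{i=j+1}^m\Bigl(1-\frac2{3i}\Bigr)
\le\Bigl(\frac{j+1}{m+1}\Bigr)^{2/3}\|u\|^2\le\frac{\|u\|^2}j .$$
The split is determined by $\Theta_j$, $\Pi_j$ and the component of the root.
Hence $\E(u''\mid\F_j)=\frac1j\sum_{y\in R_j}u_y$, where $u_y$ is the average
of $u''$ over the trees $\Theta_j$ with root $y$, and depends only on $\Pi_j$
and the component of $y$. By (c), the $u_y$ are independent and centred given
$\Pi_j$. Therefore
$\|\E(u''\mid\F_j)\|^2=j^{-2}\,\E\sum_yu_y^2\le\|u''\|^2/j\le\|u\|^2/j$. Since
$\F_m\subseteq\F_j$, the triangle inequality concludes the proof.
\end{proof}

\subsection{Analysis}

We now sum a local estimate over all the subtrees. This scheme is modelled on
the one used by Martinelli, Sinclair and Weitz \cite{msw} for spin systems on a
fixed tree.

\begin{theorem}\label{th:poinc}
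There is an absolute constant $C$ such that $\Var g\le C\,\Dir(g)$ for every
$n$ and every function $g$ of a tree on $n$ sites.
\end{theorem}
\begin{proof}
Fix an integer $j\ge8$ such that $m=j^3$ and $\ell=\lceil3\lg m\rceil$ satisfy
$16/j\le1/(2\ell)$. Let $B(g)=\Var\E(g\mid\G_1)$, and let $\Dir_m(g)$ be the
part of $\Dir(g)$ which comes from sites $x$ of depth less than $m$. We claim
that, for every number of sites,
\begin{equation}\label{eq:key}
B(g)\le C\,\Dir_m(g)+\frac1{2\ell}\Var\E(g\mid\G_\ell).
\end{equation}

Let $k=\min(m,n)$. The maps $\tau_1,\dots,\tau_{k-1}$ preserve $\F_k$ and act
transitively on the values of $\Theta_k$, by Lemma~\ref{le:inv}. The number of
these values is bounded. Hence
\begin{equation}\label{eq:top}
\|g-\E(g\mid\F_k)\|^2\le C\sum_{i<k}\|g-g\circ\tau_i\|^2\le C\,\Dir_m(g).
\end{equation}
For the second inequality, observe that $\tau_i$ changes the underlying tree
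only if the site $x$ of rank $i+1$ is a child of the site of rank $i$. Then $x$
has depth less than $m$ and is the first-ranked proper descendant of its
parent, an event of probability $w_T(x)$ given $T$. If $n\le m$, the left side
of \eqref{eq:top} is $\Var g$, and \eqref{eq:key} follows.

Let $n>m$, assume $\E g=0$, and put $u=\E(g\mid\G_1)$. Let $G$ be the event
that $\Theta_m$ has height less than $\ell$. It is independent of $\F_m$, and
by {\sl (ii)} its probability is at least $1-m^22^{-\ell}\ge1/2$. Define
$$\phi=\E(u\mid\F_m)\,\one_G/\Pr(G).$$
Then $\E(u-\phi\mid\F_m)=0$, and $\|\phi\|^2\le8\|u\|^2/j\le\|u\|^2$ by
Lemma~\ref{le:forget}.

Moreover, $\E(\phi\mid T)$ is $\G_\ell$-measurable. Indeed, $\phi$ is
determined by the first $m$ sites $y_1,\dots,y_m$ and the splits of their
components. The split of the component of $y_i$ is that of $T_{y_i}$ without
the branches which meet $R_m$. On $G$, all the $y_i$ have depth less than
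$\ell$. The admissible sequences of such sites, the splits of their subtrees
and their probabilities \eqref{eq:hook} are all determined by $\G_\ell$.

It follows that
$$\|u\|^2=\langle u,g\rangle
=\langle u-\phi,\;g-\E(g\mid\F_m)\rangle
+\langle\phi,\;\E(g\mid\G_\ell)\rangle .$$
By the Cauchy--Schwarz inequality,
$\|u\|^2\le8\|g-\E(g\mid\F_m)\|^2+\frac{16}j\Var\E(g\mid\G_\ell)$. With
\eqref{eq:top}, this proves \eqref{eq:key}.

Now let $\Sigma=\sum_\kappa\pi(\kappa)B(g_\kappa)$. Apply \eqref{eq:key} to
each $g_\kappa$, bound its last term by Lemma~\ref{le:tens}, and sum with the
weights $\pi(\kappa)$. A site has at most one ancestor at each distance. So
each term of $\Dir(g)$ is counted at most $m$ times, and each term of $\Sigma$
at most $\ell$ times. Thus $\Sigma\le Cm\,\Dir(g)+\Sigma/2$. Finally
$\Var g\le\Sigma$, by Lemma~\ref{le:tens} again.
\end{proof}

The {\em relaxation time} $t_{\rm rel}$ is the least $t$ such that
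$\Var f_t\le\frac14\Var f_0$ for every initial law.

\begin{theorem}\label{th:rel}
For every initial law, $\Var f_t\le(1-c/n)^t\Var f_0$. Moreover,
$n/4\le t_{\rm rel}\le Cn$.
\end{theorem}
\begin{proof}
The upper bounds follow from Lemma~\ref{le:step} and Theorem~\ref{th:poinc}.
For the lower bound, fix $x$ and let $f_0=2\cdot\one\{x\text{ is a leaf}\}$. By
{\sl (ii)} this is a density of variance $1$. A leaf remains a leaf until it
makes a request, so
$\sqrt{\Var f_t}\ge\langle f_t,f_0\rangle-1\ge1-2t/n$.
\end{proof}

This theorem covers any bounded range of $n$ in Theorems~\ref{th:shape}
and~\ref{th:mix} below. From now on, $n$ is assumed large in all the proofs.

\section{Randomized bounds for the height and the degrees}

A long path, once reversed, creates a large degree, and a large degree creates
long paths in turn. We show that this feedback dies out, because degrees at
most $d$ only produce a height $O(\sqrt d\,\ln n)$.

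\begin{lemma}\label{le:comb}
Let $A$ be a tree with $\deg A\le d$, where $d\ge1$. Let $0<a\le|A|$ and
$S=20da$. For at least half of the sites $x\in A$, the root of $\varphi_xA$ and
its branches of size at most $S$ contain together at least $a$ sites.
\end{lemma}
\begin{proof}
We may assume $a>1$ and $|A|>S$. Call $x$ {\em bad} if the conclusion fails for
it, and call $v$ {\em large} if $s(v)>S$. For a large $v$, let $N_v$ consist of
$v$ and its branches of size at most $S$. These sets partition $A$. If a bad
site lies in one of these branches, that branch has fewer than $a$ sites. So
$N_v$ contains at most $1+da\le2da$ bad sites.

Call a large site $v$ {\em thin} if it has exactly one large child and
$|N_v|\le S$. At most $|A|/S$ large sites have $|N_v|>S$, and they include
those with no large child. The latter outnumber the large sites with two or
more large children. Thus at most $2|A|/S$ large sites are not thin.

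The thin sites form maximal descending paths $v_1,\dots,v_k$. Each path ends
just above its own large site which is not thin, so there are at most $2|A|/S$
paths. If $x\in N_{v_i}$, then $N_{v_1},\dots,N_{v_{i-1}}$ are branches of the
root of $\varphi_xA$. If $x$ is bad, their total size is less than $a$. Taking
the last $i$ for which $N_{v_i}$ contains a bad site, we see that the path
accounts for at most $a+2da\le3da$ bad sites. Altogether there are at most
$(2|A|/S)\,5da=|A|/2$ bad sites.
\end{proof}

A {\em marked branch} is a pair $(t,U)$, where $U$ is a branch of the root $v$
of $X_t$. Its {\em rivals} are the other branches of $v$ and the singleton
$\{v\}$. A set is {\em hit} when one of its sites makes a request for the first
time after $t$. Until $U$ or $\{v\}$ is hit, the subtree of $v$ is the union of
$U$ and of the rivals not yet hit. We define the {\em successors} of $(t,U)$ as
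follows.
\begin{itemize}
\item Whenever a rival other than $\{v\}$ is hit, at a time $t'$ before both
$U$ and $\{v\}$ are, the new subtree $U'$ of $v$ gives a successor $(t',U')$.
\item If $\{v\}$ is hit before $U$, at time $t'$, then $(t',U)$ is a successor.
\end{itemize}
A chain of $k$ successive successors leading from $(t,U)$ to $(t',U')$ has
{\em length} $k$ and {\em weight} $(|U|/|U'|)^2$. Let $\gamma_k(t,U)$ be the
expected total weight of the chains of length $k$ from $(t,U)$, given the
history up to time $t$. Thus $\gamma_0=1$.

\begin{lemma}\label{le:branch}
If $\deg X_t\le d$ and $r=\sqrt{20d}$, then $\gamma_2(t,U)\le1-1/(32r)$.
\end{lemma}
\begin{proof}
Let $b=|U|$. When a successor $(t',U')$ of the first kind appears, the
conditional probability that $U$ is the next set to be hit is $b/|U'|$. In the
expected weight, we may thus replace one factor $b/|U'|$ by the indicator of
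this event, which holds for at most one successor. Hence
$\gamma_{k+1}(t,U)=\E Z_k$, where
$$Z_k=\begin{cases}
0&\text{if $U$ is hit before all its rivals,}\\
\gamma_k(t',U)&\text{if $\{v\}$ is hit before $U$, at time $t'$,}\\
\dfrac b{|U'|}\,\gamma_k(t',U')&\text{otherwise, $(t',U')$ being the last
successor.}
\end{cases}$$
In the last case $U'$ is the union of $U$ and of the rivals hit after $U$. In
particular $\gamma_1\le1$ always, and $Z_0,Z_1\le1$.

Call a rival {\em small} if its size is at most $br$. Call $(t,U)$ {\em good}
if its small rivals have total size at least $b/r$. For a good marked branch,
start from $\{v\}$ and add small rivals one at a time, until the total size $y$
lies in $[b/r,\,2br]$. With probability $b/(b+y)$ the set $U$ is hit before all
these rivals, and then $Z_0\le b/(b+y)$. Therefore every good marked branch
satisfies
\begin{equation}\label{eq:good}
1-\gamma_1\ge\frac{by}{(b+y)^2}\ge\frac1{8r},
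\end{equation}
whatever the degrees. Since $\gamma_2\le\gamma_1$, this settles the case where
$(t,U)$ is good.

Otherwise the small rivals have total size less than $b$. With probability at
least $1/2$, the set $U$ is hit before all of them. Condition on an order of
the hits with this property. If $U$ comes first, then $Z_1=0$. If some rival
which is not small comes after $U$, then $Z_1\le1/2$. In the remaining case
$|U'|\le2b$, and the rival $A$ hit just before $U$ has $|A|>br\ge|U'|/r$. The
tree on $A$ is unchanged from time $t$ until it is hit, and the site which hits
it is uniform in $A$. By Lemma~\ref{le:comb} with $a=|U'|/r$ and $S=|U'|r$, the
successor $(t',U')$ is good with probability at least $1/2$. By
\eqref{eq:good}, the conditional mean of $Z_1$ is then at most $1-1/(16r)$.
This bound holds in all three cases, and the lemma follows.
\end{proof}

\begin{theorem}\label{th:tame}
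For large $n$, every initial tree and every $t\ge Cn\ln n\ln\ln n$, with
probability at least $1-n^{-12}$ the tree $X_t$ has height at most $C\ln^3n$
and degrees at most $C\ln^4n$.
\end{theorem}
\begin{proof}
Let $t_0=\lceil16n\ln n\rceil$. Outside an event of probability $O(n^{-13})$,
in each window $(t-t_0,t]\subseteq[0,n^2]$ every site makes at least one and at
most $C\ln n$ requests. We work outside this event.

{\em Degrees control the height.} Let $v_0,\dots,v_q$ be the path from some
site to the root of $X_t$. For $i<q$, let $U_i$ be the subtree of $v_i$ in
$X_t$, and let $\theta_i\le t$ be the last time at which the path of a request
contained $v_i$. This request was made by $v_{i+1}$, so $(\theta_i,U_i)$ is a
marked branch. Also $t-t_0<\theta_0<\dots<\theta_{q-1}$, and $U_i$ makes no
request during $(\theta_i,t]$. The requests of $v_{i+1}$ between $\theta_i$ and
$\theta_{i+1}$ give successors of the second kind. The request at time
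$\theta_{i+1}$ then gives $(\theta_{i+1},U_{i+1})$ as a successor of the first
kind. So if $X_t$ has height greater than $2k$, the window contains a chain of
length $2k$.

Such a chain has weight at least $n^{-2}$, and at most $n^3$ marked branches
can start it. Count only the chains whose members $(\theta,U)$ all satisfy
$\deg X_\theta\le d$. By Lemma~\ref{le:branch} and the Markov property, their
expected total weight is at most $n^3(1-1/(32r))^k$. Take
$k=\lceil672\,r\ln n\rceil$. For any fixed $d$, we obtain
\begin{equation}\label{eq:height}
\Pr\bigl\{\text{degrees $\le d$ throughout the window, and height of }
X_t>C\sqrt d\,\ln n\bigr\}\le n^{-16}.
\end{equation}

{\em The height controls the degrees.} Every child of $v$ in $X_t$ lies on the
path of a request made by $v$ in the window. So if the height is at most $h$
throughout $[t-t_0,t]$, then $\deg X_t\le Ch\ln n$.

Now put $d_0=n$ and $d_{i+1}=C_1\sqrt{d_i}\,\ln^2n$, with a large constant
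$C_1$. Suppose that the degrees are at most $d_i$ during $[2it_0,n^2]$. Outside
an event of probability $n^{-14}$, the height is then at most
$C\sqrt{d_i}\ln n$ during $[(2i+1)t_0,n^2]$, and the degrees are at most
$d_{i+1}$ during $[(2i+2)t_0,n^2]$. With $d_*=C_1^2\ln^4n$ we have
$d_i=d_*(n/d_*)^{2^{-i}}$, which is at most $2d_*$ for
$i=\lceil\lg\lg n\rceil$. This proves the theorem at time $(2i+1)t_0$. Since
the initial tree is arbitrary, the Markov property extends it to all later
times.
\end{proof}

\section{Mixing time of algorithm $\A$}

Let $\varepsilon(t)$ be the distance to equilibrium at time $t$ from the worst
initial state, and let $t_{\rm mix}$ be the least $t$ with
$\varepsilon(t)\le1/4$. For any Markov chain, $\varepsilon$ is nonincreasing
and $\varepsilon(kt)\le(2\varepsilon(t))^k$.

\subsection{Mixing of the shape}

\begin{lemma}\label{le:lsi}
Let $\mu=f\pi$ be a law which is invariant under relabelling, and let
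$d,h\ge1$. Then
$$\Ent f\le C\,dh\ln n\;\Dir(\sqrt f)
+n^2\ln n\;\mu\{\deg T>d\text{ or }T\text{ has height}>h\}.$$
\end{lemma}
\begin{proof}
We bound each term of Lemma~\ref{le:tens}. Let $F=\E(f_\kappa\mid\G_1)$ and
$\bar F=\E f_\kappa$, which we may assume positive. By invariance, $F$ depends
only on the multiset of the sizes of the branches. By {\sl (ii)}, a multiset
with $k$ elements has probability at least $n^{-k}$. Hence $F/\bar F\le n^k$
when the root of the subtree has degree $k$. For a context of depth greater
than $h$, we only use the consequence $\Ent F\le\bar F\,n\ln n$.

For the other contexts, write $\Ent F=\bar F\,\E\psi(F/\bar F)$ with
$\psi(y)=y\ln y-y+1$. We have $\psi(y)\le C(1+\ln^+y)(\sqrt y-1)^2$ for all
$y\ge0$, and $\psi(y)\le y\ln y$ for $y\ge1$. Use the second bound when $k>d$
and $F>\bar F$, and the first one otherwise. This gives
$$\Ent F\le Cd\ln n\;\E\bigl(\sqrt F-\sqrt{\bar F}\,\bigr)^2
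+n\ln n\;\E\bigl(f_\kappa\one\{k>d\}\bigr).$$
Since $\sqrt{\bar F}\ge\E\sqrt F\ge\E\sqrt{f_\kappa}$, Theorem~\ref{th:poinc}
yields
$$\E\bigl(\sqrt F-\sqrt{\bar F}\,\bigr)^2=2\bar F-2\sqrt{\bar F}\,\E\sqrt F
\le2\Var\sqrt{f_\kappa}\le C\,\Dir(\sqrt{f_\kappa}).$$
Sum with the weights $\pi(\kappa)$. Each term of $\Dir(\sqrt f)$ is counted at
most $h+1$ times. The remaining terms add up to $n\ln n$ times the mean number,
under $\mu$, of sites of degree greater than $d$ or depth greater than $h$.
\end{proof}

\begin{remark}
The last term cannot be dropped. A uniformly labelled star has
$\Ent f=\ln(n-1)!$, whereas $\Dir(\sqrt f)=O(1)$.
\end{remark}

\begin{theorem}\label{th:shape}
For every $n\ge2$, every initial tree, every integer $k\ge1$ and every
$t\ge Ckn\ln^9n$, the law of the shape of $X_t$ is within distance $n^{-k}$ of
that of a random recursive tree.
\end{theorem}
\begin{proof}
Relabel the initial tree uniformly at random. This does not affect the shapes.
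The law $\mu_t=f_t\pi$ of $X_t$ is now invariant under relabelling, and its
distance to $\pi$ is the distance to be bounded. By Lemmas~\ref{le:step}
and~\ref{le:lsi} and Theorem~\ref{th:tame}, for $t\ge Cn\ln n\ln\ln n$,
$$\Ent f_{t+1}-n^{-9}\le\Bigl(1-\frac c{n\ln^8n}\Bigr)
\bigl(\Ent f_t-n^{-9}\bigr).$$
By \eqref{eq:pi}, every density has entropy at most $2n\ln n$. So
$\Ent f_{t_1}\le2n^{-9}$ at some time $t_1=O(n\ln^9n)$ which does not depend on
the initial tree. By Pinsker's inequality, $\mu_{t_1}$ is within $n^{-4}$ of
$\pi$. Submultiplicativity gives the result for every $k$.
\end{proof}

\subsection{Mixing of the labelled tree}

A {\em twig} is a subtree with two sites. If $\{x,y\}$ is a twig of $T$, then
\begin{equation}\label{eq:twig}
\varphi_yT=(x\;y)\,\varphi_xT ,
\end{equation}
where a permutation acts on a tree by relabelling. A request from a twig thus
tosses a coin which exchanges two labels and has no effect on the shape. These
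coins suffice to shuffle all the labels.

\begin{theorem}\label{th:mix}
For every $n\ge2$, every initial tree, every integer $k\ge1$ and every
$t\ge Ckn\ln^{12}n$, the law of $X_t$ is within distance $n^{-k}$ of $\pi$. In
particular $t_{\rm mix}=O(n\ln^{12}n)$.
\end{theorem}
\begin{proof}
Keep the notations $\mu_t$ and $t_1$, and let $t_2=t_1+\lceil Cn\ln n\rceil$.
We first show that any pair $\{x,y\}$ is a twig of $X_{t_2}$ with probability
at least $1/(4n)$. This probability is unchanged if the initial tree is
relabelled by a uniform permutation fixing $x$ and $y$. The resulting law $\nu$
at time $t_1$ satisfies $\nu\le n^2\mu_{t_1}$. So the measure
$\min(\nu,n^2\pi)$ has mass at least $1-n^{-2}$. Once normalized, it has a
density of variance at most $2n^2$. By Theorem~\ref{th:rel}, the law at time
$t_2$ is therefore within $2n^{-2}$ of $\pi$. Under $\pi$, the pair is a twig
with probability $1/(3(n-1))$, by {\sl (ii)}. The claim follows.

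Run a copy $X'$ of the chain from the given initial tree, with requests $x'_t$.
Divide time into {\em epochs} of $t_2+n$ requests. Let $M_j$ be the set of
twigs which are present after the first $t_2$ requests of epoch $j$ and make a
request during its last $n$. It is a matching. A given pair makes a request in
$n$ steps with probability more than $4/5$. Hence, given the previous epochs,
every pair belongs to $M_j$ with probability at least $1/(5n)$.

Define permutations $\rho_t$, starting from the identity. When a twig
$\{x,y\}\in M_j$ makes its first request among the last $n$ of epoch $j$, toss
a new fair coin, and on heads put $\rho_t=\rho_{t-1}\circ(x\;y)$. In all other
cases put $\rho_t=\rho_{t-1}$. Let $X_t=\rho_tX'_t$. A twig remains a twig
until it makes a request. So, by \eqref{eq:twig}, $X_t$ is obtained from
$X_{t-1}$ by a request of $\rho_{t-1}(\tilde x_t)$, where $\tilde x_t$ is the
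partner of $x'_t$ on heads and is $x'_t$ otherwise. Given the past,
$\tilde x_t$ is uniform. Thus $X$ is also a copy of the chain.

After $J=\lceil C\ln^3n\rceil$ epochs, $\rho_t=\xi_1\cdots\xi_J$, where $\xi_j$
exchanges each pair of $M_j$ with probability $1/2$, and the coins are
independent of $X'$. By Proposition A in the Appendix, the law of $\rho_t$
given $X'$ is at mean distance at most $2/n$ from the uniform law. Hence $X_t$
is within $2/n$ of a uniform relabelling of $X'_t$. The latter has law $\mu_t$,
so $\varepsilon(t)\le3/n$ for some $t=O(n\ln^{12}n)$. Submultiplicativity
concludes the proof.
\end{proof}

\begin{proposition}\label{pr:low}
If the initial tree is a star and $t\le n\ln n-2n\ln\ln n$, then the shape of
$X_t$, and hence $X_t$ itself, is at distance $1-o(1)$ from equilibrium.
\end{proposition}
\begin{proof}
The initial leaves which have made no request are still children of the initial
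root. Their number has mean $(n-1)(1-1/n)^t\ge(1-o(1))\ln^2n$. Its variance is
at most its mean, by negative correlation. So $\deg X_t\ge\frac12\ln^2n$ with
probability $1-o(1)$, while under $\pi$ this event has probability $o(1)$.
\end{proof}

\section{Average message complexity of $\A$ in complete and arbitrary networks}

Let $C_{n,t}$ be the number of messages used by request $t+1$. In an arbitrary
network, suppose that a message from $x$ to $y$ has a fixed cost
$\delta(x,y)\ge0$, for instance the length of its route. Let $\bar\delta$ be
the mean of $\delta$ over the ordered pairs of distinct sites.

\begin{corollary}
For independent uniform requests served one at a time, the following hold
uniformly in the initial tree.
\begin{enumerate}
\item If $t\ge Cn\ln^9n$, then $\E C_{n,t}=H_{n-1}+O(1/n)$, and
$(C_{n,t}-\ln n)/\sqrt{\ln n}$ tends in law to a standard normal variable as
$n\to\infty$.
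\item For every $m$, the first $m$ requests use $mH_{n-1}+O(n\ln^{10}n)$
messages on average.
\item In every network, if $t\ge Cn\ln^{12}n$, the expected cost of request
$t+1$ is $\bar\delta\,(H_{n-1}+O(1/n))$.
\end{enumerate}
\end{corollary}
\begin{proof}
Under $\pi$, the requester is distributed as the parent of a new site of rank
$n+1$. By {\sl (ii)}, its depth is a sum of independent Bernoulli variables of
means $1/2,\dots,1/n$. It is thus asymptotically normal, with mean and variance
$\ln n+O(1)$. The token adds one message with probability $1-1/n$, which gives
the mean $H_{n-1}$. Since $C_{n,t}\le n$, Theorem~\ref{th:shape} with $k=2$
proves the first statement.

By \cite{gi}, any $m$ requests use $O((m+n)\ln n)$ messages. So the first
$O(n\ln^9n)$ requests use $O(n\ln^{10}n)$. By Theorem~\ref{th:shape}, the
errors $|\E C_{n,t}-H_{n-1}|$ at all later times add up to $O(n\ln^9n)$. This
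proves the second statement.

Since $\pi$ is invariant under relabelling, the stationary mean cost in a
network is $\bar\delta H_{n-1}$. A request uses each ordered pair at most once,
so it costs at most $n^2\bar\delta$. Apply Theorem~\ref{th:mix} with $k=3$.
\end{proof}

\section{Conclusion and open problems}

Under uniform requests, algorithm $\A$ forgets its initial tree after a
polylogarithmic number of requests per site. The steady-state analysis thus
applies to every execution longer than this, and it applies to every statistic
of the tree.

The relaxation time is determined up to a constant, but the mixing time only up
to a power of $\ln n$. We conjecture that $t_{\rm mix}=\Theta(n\ln n)$. Better
bounds in Theorem~\ref{th:tame} would lower our exponents, but would not reach
this order, because Lemma~\ref{le:lsi} loses logarithms even on typical trees.
Two extensions also remain open. One is to unequal request probabilities, where
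the stationary law is known \cite{gio} but the sites are no longer
exchangeable. The other is to concurrent requests, whose order of service
depends on the tree itself.

\section*{Appendix}

We prove the shuffling estimate used in Theorem~\ref{th:mix}. The idea of
deducing the mixing of a deck from collisions between pairs of cards, by means
of entropy, is due to Morris \cite{mo}. Step 1 below is the argument of Hoang,
Morris and Rogaway \cite{hmr}. For the Thorp shuffle, a passage from part of
the deck to the whole deck is made by Fourier methods in \cite{oa}.

Write $D(\cdot)$ for the relative entropy of a random object with respect to
the uniform law. We use two known inequalities for a random permutation $\rho$
of $N\ge2$ points, with density $f$. The first is the entropy form of the
permanent inequality of Carlen, Lieb and Loss \cite{cll}. The second is the
logarithmic Sobolev inequality for random transpositions \cite{dsc,ly}, in
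which $\tau$ is a uniform transposition:
\begin{equation}\label{eq:known}
\sum_xD(\rho(x))\le2D(\rho),\qquad
D(\rho)\le CN\ln N\;\E_\tau\bigl\|\sqrt{f(\cdot)}-\sqrt{f(\tau\,\cdot)}\bigr\|^2 .
\end{equation}
For a matching $M$, let $\xi_M$ be the random permutation which exchanges each
pair of $M$ independently with probability $1/2$.

\begin{propA}
Let $n$ be large, and let $M_1,M_2,\dots$ be random matchings on $V$. Suppose
that, given $M_1,\dots,M_{j-1}$, every pair belongs to $M_j$ with probability
at least $1/(5n)$. Let $\xi_j=\xi_{M_j}$, with coins independent of each other
and of the matchings. If $J\ge C\ln^3n$, the law of $\xi_1\cdots\xi_J$ given
the matchings is at mean distance at most $2/n$ from the uniform law.
\end{propA}
\begin{proof}
Let $k=\lfloor n/20\rfloor$.

{\em Step 1: mixing $2k$ points.} Fix distinct points $z_1,\dots,z_{2k}$, and
apply $\xi_1,\xi_2,\dots$ to them in turn. For a given $i$, let $q_j$ be the
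law of the position of $z_i$ after $j$ steps, given the matchings and the
trajectories of $z_1,\dots,z_{i-1}$ so far. It is supported by the
$N=n-i+1\ge n/2$ free positions. Put $Q_j=\sum_x(q_j(x)-1/N)^2$, the sum being
over these positions. A step averages $q_j$ on each matched pair of free
positions, and moves its other values in a known way. Such a pair lowers $Q_j$
by $\frac12(q_j(x)-q_j(y))^2$. The sum of these quantities over all the pairs
of free positions is $NQ_j/2$. Hence $\E Q_{j+1}\le\frac{19}{20}\E Q_j$.

The distance between the laws of two tuples is at most the sum of the mean
distances between their successive conditional laws. So, for
$r=\lceil C\ln n\rceil$ and $\sigma=\xi_r\cdots\xi_1$, the law of
$(\sigma z_1,\dots,\sigma z_{2k})$ given the matchings is at mean distance at
most $n^{3/2}(19/20)^{r/2}\le n^{-6}$ from the uniform law on tuples of
distinct points.

{\em Step 2: a uniform matching lowers the entropy.} Let $M$ be a uniform
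matching with $k$ pairs, independent of a random permutation $\rho$. We claim
that
\begin{equation}\label{eq:match}
\E_M\,D(\xi_M\rho)\le(1-c/\ln n)\,D(\rho).
\end{equation}
Let $a_s$ be the mean relative entropy of the restriction of $\rho^{-1}$ to a
uniform set of $s$ points. Applying the first inequality of \eqref{eq:known}
conditionally on this restriction gives $a_{s+1}-a_s\le2D(\rho)/(n-s)$. Thus
$a_s\le D(\rho)/4$ for $s\le n/10$.

Reveal the pairs of $M$ one at a time. Let $S_i$ be the union of the first $i$
pairs, $\rho_i$ the permutation after their random exchanges, and $D_i$ the
mean of $D(\rho_i)$ over these pairs. The exchanges preserve $S_i$, so the
restriction of $\rho_i^{-1}$ to $S_i$ has mean relative entropy at most
$a_{2i}$. Given this restriction, the rest of $\rho_i$ therefore has mean
relative entropy at least $D_i-D(\rho)/4$. The next pair is uniform outside
$S_i$. By \eqref{eq:entvar}, applying $\tau$ with probability $1/2$ lowers the
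entropy of a density $f$ by at least
$\frac14\|\sqrt{f(\cdot)}-\sqrt{f(\tau\,\cdot)}\|^2$. The second inequality of
\eqref{eq:known}, applied conditionally, now gives
$$D_i-D_{i+1}\ge\frac c{n\ln n}\Bigl(D_i-\frac{D(\rho)}4\Bigr).$$
Either $D_k\le D(\rho)/2$, or each of the $k$ steps loses at least
$cD(\rho)/(4n\ln n)$. This proves \eqref{eq:match}.

{\em Step 3: the whole permutation.} Group the matchings into
$L=\lceil C\ln^2n\rceil$ consecutive runs, each written $M_0,M_1,\dots,M_r$.
The product of a run is $\beta=\xi_0\xi_1\cdots\xi_r=\xi_0\sigma^{-1}$, with
$\sigma$ as in Step 1. Given the earlier runs, $\E|M_0|\ge(n-1)/10$, while
$|M_0|\le n/2$. So $|M_0|\ge k$ with probability at least $1/12$. In that case
select $k$ of its pairs. Call the run {\em useful} if, moreover, the image of
these $2k$ points under $\sigma$ is within $n^{-5}$ of uniform, given the
matchings. By Step 1 and Markov's inequality, each run is useful with
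conditional probability at least $1/20$. With probability at least $1-1/n$,
there are therefore at least $L/40$ useful runs.

Fix such matchings. For any $\rho$ independent of the coins of a run, we have
$\beta\rho=\sigma^{-1}(\sigma\xi_0\sigma^{-1})\rho$. Given $\sigma$, the middle
factor has the law of $\xi_{\sigma(M_0)}$. By convexity,
$D(\beta\rho)\le\E_\sigma D(\xi_{\sigma(M_0)}\rho)$. Additional independent
exchanges cannot raise $D$. Hence $D(\beta\rho)\le D(\rho)$ for every run, and
by \eqref{eq:match}
$$D(\beta\rho)\le(1-c/\ln n)\,D(\rho)+n^{-5}\ln n!$$
for a useful run. Multiplying the runs from the last to the first, we obtain
$$D(\xi_1\cdots\xi_J)\le\bigl((1-c/\ln n)^{L/40}+Ln^{-5}\bigr)\ln n!
\le n^{-2}.$$
By Pinsker's inequality the distance to the uniform law is at most $1/n$, and
the proposition follows.
\end{proof}

\end{document}
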